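\documentclass[12pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,indentfirst}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{exm}{Example}[section]

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{\textbf{Minimax extrapolation of sequences with stationary increments from a finite record}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
Minimax estimation of a functional $A_N\xi=\sum_{k=0}^N a(k)\xi(k)$ of a sequence with stationary $n$th increments is studied for estimates that use only the last $L$ increments with step $\mu$. The spectral density is assumed to have bounded power, or finitely many given moments that form a strictly positive sequence. With the infinite past the minimax error does not depend on $\mu$. For a fixed functional and $L\to\infty$, the excess over this error is shown to be $(C+o(1))L^{-2}$ if $\mu=1$ and $(C_\mu+o(1))L^{-1}$ if $\mu\ge2$. Formulas for the constants are derived, and in the bounded power class the constants are positive for every nonzero functional. The constant $C_\mu$ contains a universal factor $\kappa_n$ which lies between $n(n+1)$ and $(n+1)(n+2)$. It equals $\pi^2/4$ for $n=1$, and $\kappa_2=7.027\ldots$ is expressed by elliptic integrals. The same factor gives the second asymptotic term in Hal\'asz's problem on polynomials with zeros of order $n$ at fixed points of the unit circle.

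\medskip
\noindent\textbf{Keywords:} Sequence with stationary increments; Minimax-robust estimate; Finite record; Seasonal differencing; Polynomials with prescribed zeros.

\medskip
\noindent\textbf{Mathematics Subject Classification:} Primary: 60G25, 60G10, Secondary: 62M20, 41A44, 30C10

\section{Introduction}

The spectral theory of processes with stationary $n$th increments goes back to Yaglom (1955). Extrapolation under an unknown spectrum was posed as a game by Grenander (1957), and was developed for various classes of spectra by Hosoya (1978) and Franke (1985). Franke and Poor (1984) considered robust predictors of finite length.

Luz and Moklyachuk (2013) carried the minimax approach over to the functional
\[
A_N\xi=\sum_{k=0}^N a(k)\xi(k)
\]
of a sequence with stationary $n$th increments; see also their book (2019). Their estimate is a filter applied to the whole past of the $n$th increments with an arbitrary step $\mu\ge1$. Among their classes of densities are the class $D_0$ of bounded power and the class $D_M$ with given moments. It is natural to ask how closely the resulting error $\Delta_\infty$ can be approached with finitely many increments, and whether the choice of $\mu$ then matters.

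For a known density the convergence of the finite prediction error is a classical subject; see Grenander and Rosenblatt (1954), Ibragimov (1964) and the survey by Babayan and Ginovyan (2023). We have not found corresponding rates for the minimax error. They cannot be read off from a least favorable density of the infinite past problem (Remark~\ref{known}).

The question is related to a problem of Hal\'asz: how small can the maximum modulus on the unit circle be for a polynomial of degree $m$ with $P(0)=1$ and $P(1)=0$? Lachance, Saff and Varga (1979) found the exact value, which is $1+\pi^2/(8m)+O(m^{-2})$, and reduced the case of a multiple zero to a weighted Chebyshev problem on an interval. Bergman and Rubin (2024) and Christiansen and Rubin (2024) extended this reduction and proved monotone convergence of the norms. For several zeros, Totik and Varj\'u (2007) and Totik (2012) obtained bounds that are sharp in order. To our knowledge the coefficient of $1/m$ has not been determined for a multiple zero or for a general finite set of zeros.

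In this article we find the asymptotics of the minimax error $\Delta_{L,\mu}$ of estimates built from $L$ increments with step $\mu$. The numbers $n$, $\mu$, the functional $A_N\xi\neq0$ and the class ($D_0$, or $D_M$ with a strictly positive moment sequence) are fixed, and $L\to\infty$. We prove that
\begin{align}
\Delta_{L,1}&=\Delta_\infty+\frac{n}{3L^2}\,\max_\sigma R_\sigma(\pi)+o(L^{-2}),\label{main1}\\
\Delta_{L,\mu}&=\Delta_\infty+\frac{\kappa_n}{L}\,\max_\sigma\sum_{j=1}^{\mu-1}R_\sigma\Big(\frac{2\pi j}{\mu}\Big)+o(L^{-1}),\qquad\mu\ge2.\label{main2}
\end{align}
Here $\sigma$ runs over the least favorable spectral measures of the infinite past problem, and $R_\sigma$ is the spectral density of the corresponding error. Both maxima are positive in the class $D_0$ for every functional, and in the class $D_M$ for $N=0$. The constant $\kappa_n$ depends only on $n$. We calculate it for $n=1,2$ and show that $\kappa_n\sim n^2$. The extension of Hal\'asz's problem is treated in Corollary~\ref{halasz}.

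Each lemma and theorem below is stated at the end of the argument that proves it.

\section{Stationary increment sequences. Estimates from a finite record}

We identify $\lambda\in[-\pi,\pi]$ with the point $z=e^{-i\lambda}$ of the unit circle $\T$, and write $\lambda_\zeta$ for the frequency of $\zeta\in\T$. Put $\av{g}=\frac1{2\pi}\int_{-\pi}^{\pi}g\,d\lambda$. The norms $\|\cdot\|_1$, $\|\cdot\|_2$ refer to this mean.

Let $n\ge1$. We consider sequences $\xi(k)$ whose $n$th increments have mean zero and the spectral representation
\[
\xi^{(n)}(k,\mu)=\sum_{l=0}^n(-1)^l\binom nl\xi(k-l\mu)=\int_{-\pi}^{\pi}e^{i\lambda k}\frac{(1-e^{-i\lambda\mu})^n}{(i\lambda)^n}\,dZ(\lambda),
\]
where $\mathsf E|\int g\,dZ|^2=\av{|g|^2f}$. The integrable function $f\ge0$ is the spectral density. It is known to belong to the class
\[
D_M=\{f:\ \av{f\cos j\lambda}=\rho_j,\ j=0,\ldots,M\}.
\]
Let $\mathcal C_M$ be the space of real polynomials $q=\sum_{j=0}^Mq_j\cos j\lambda$, and put $\rho(q)=\sum q_j\rho_j$. We always assume that $\rho$ is \emph{strictly positive}: $\rho(q)>0$ for every nonzero $q\ge0$ in $\mathcal C_M$. Such sequences form an open convex cone, and they are exactly the moment sequences of nonzero densities (see Krein and Nudel'man (1977)). The case $M=0$ covers the class $D_0=\{f:\av f\le P_0\}$ with $P_0=\rho_0$, because errors increase with $f$.

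Let $a(N)\ne0$. For functions analytic at the origin, $X\equiv Y$ will mean that their Taylor coefficients of orders $0,\ldots,N$ coincide. A term $o(\cdot)$ in such a relation refers to these coefficients. Define $p$, $S$ and $b_\mu(k)$ by
\[
p(z)=\frac{\sum_{k=0}^Na(k)z^{N-k}}{(1-z)^n},\qquad S(z)=\frac{1-z^\mu}{1-z},\qquad\sum_{k=0}^Nb_\mu(k)z^{N-k}\equiv\frac{p(z)}{S^n(z)}.
\]
Then $V_N\xi=\sum_{k=0}^Nb_\mu(k)\xi^{(n)}(k,\mu)-A_N\xi$ involves only $\xi(-1),\ldots,\xi(-\mu n)$. The estimates of Luz and Moklyachuk (2013, formula (30)), with a filter of length $L$, have the form
\begin{equation}\label{est}
\hat A_N\xi=-V_N\xi+\sum_{k=1}^Lh(k)\xi^{(n)}(-k,\mu).
\end{equation}

\begin{dfn}
Let $\Delta(h;f)$ be the mean square error of the estimate \eqref{est}. We put
\[
\Delta_{L,\mu}=\min_{h\in\mathbb C^L}\sup_{f\in D_M}\Delta(h;f),\qquad
\Delta(f)=\inf_L\min_{h\in\mathbb C^L}\Delta(h;f),\qquad
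\Delta_\infty=\sup_{f\in D_M}\Delta(f).
\]
\end{dfn}

Let $w$ be the outer function with $w(0)>0$ and
\[
|w(e^{-i\lambda})|^{-2}=v(\lambda):=\Big(\frac{\lambda}{2\sin(\lambda/2)}\Big)^{2n},\qquad|\lambda|\le\pi.
\]
The function $\ln v$ is even and smooth on $[-\pi,\pi]$, so its Fourier coefficients are $O(j^{-2})$. Series with this decay form a Banach algebra. Hence the Taylor coefficients of $w$ and $1/w$ are $O(j^{-2})$ as well. The spectral representation gives
\[
\Delta(h;f)=\av{|wP|^2f},\qquad P(z)=S^n(z)\Big(\sum_{k=0}^Nb_\mu(k)z^{N-k}-\sum_{k=1}^Lh(k)z^{N+k}\Big).
\]
As $h$ varies, $P$ runs over all polynomials such that
\begin{equation}\label{adm}
\deg P\le L+N+n(\mu-1),\qquad P\equiv p,\qquad P\text{ has zeros of order}\ge n\text{ on }\Z_\mu,
\end{equation}
where $\Z_\mu=\{\zeta\ne1:\zeta^\mu=1\}$.

Denote by $\mathcal G$ the set of functions $G\equiv wp$ that are analytic in the unit disk and continuous on its closure. The functions $wP$ with polynomial $P\equiv p$ are uniformly dense in $\mathcal G$. Write such a polynomial as $P_*+z^{N+1}\psi$, where $P_*$ satisfies \eqref{adm}. For $0<t<1$ the function $P_*+z^{N+1}\psi(z)S^n(z)/S^n(tz)$ is a uniform limit of polynomials \eqref{adm} with $L\to\infty$. As $t\to1$ it tends to $P$ boundedly almost everywhere on $\T$. Therefore $\Delta(f)=\inf_{G\in\mathcal G}\av{|G|^2f}$.

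Finally, let $g\ge0$ be continuous on $\T$. As a function of $\rho$, the value $\sup_{D_M}\av{gf}$ is finite, concave and homogeneous on an open cone. A supergradient at $\rho$ is a polynomial $q\in\mathcal C_M$ for which $\rho(q)$ equals this value and $\av{gf}\le\av{qf}$ for all densities $f$. The last property means that $g\le q$. We have obtained the following reduction.

\begin{lem}\label{red}
The value $\Delta_{L,\mu}$ is the minimum of $\rho(q)$ over all $q\in\mathcal C_M$ and all polynomials \eqref{adm} with $|wP|^2\le q$ on $\T$. The value $\Delta(f)$ equals $\inf_{G\in\mathcal G}\av{|G|^2f}$. In particular, $\Delta_\infty$ does not depend on $\mu$.
\end{lem}

\section{Least favorable spectral measures in the classes $D_0$ and $D_M$}

We first put the infinite past problem into a form that admits perturbation. The tools are standard, but we have to allow measures as well as densities.

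Let $\nu$ be the minimum of $\rho(q)$ over $q\in\mathcal C_M$ and $G\in H^\infty$ with $G\equiv wp$ and $|G|^2\le q$ almost everywhere on $\T$. By strict positivity and Montel's theorem it is attained at some pair $(q^0,G)$. Since $G(0)\ne0$, we have $\nu>0$. Write $q^0=|c|^2$, where the polynomial $c$ has no zeros in the open disk. Then $G/c$ lies in the unit ball of $H^\infty$.

By the Carath\'eodory--Fej\'er theorem (see Garnett (1981)), the function of least norm with the same first $N+1$ coefficients as $G/c$ is $\vartheta\beta$, where $\beta$ is a Blaschke product of degree at most $N$ and $0<\vartheta\le1$. Minimality of $\nu$ forces $\vartheta=1$. Thus
\[
G^0:=c\beta\in\mathcal G,\qquad|G^0|^2=q^0\ \text{on }\T,\qquad\rho(q^0)=\nu,
\]
and $G^0$ is analytic in a neighborhood of the closed disk.

\begin{dfn}
A positive measure $\sigma$ on $\T$ is called least favorable if
\[
\int q\,d\sigma=\rho(q)\quad(q\in\mathcal C_M),\qquad\int z^j\overline{G^0}\,d\sigma=0\quad(j>N).
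\]
The set of these measures is denoted by $\Sigma$.
\end{dfn}

For a real continuous function $g$ on $\T$ put
\[
\mathcal N(g)=\inf\{\rho(q):\ q\in\mathcal C_M,\ q\ge g+2\re(\overline{G^0}z^{N+1}\psi)\text{ for some polynomial }\psi\}.
\]
If $q\ge2\re(\overline{G^0}z^{N+1}\psi)$, then $|G^0+\delta z^{N+1}\psi|^2\le q^0+\delta q+O(\delta^2)$ for $\delta>0$, and minimality of $\nu$ gives $\rho(q)\ge0$. So $\mathcal N(0)=0$, and $\mathcal N$ is a finite sublinear functional. Testing on $g\le0$, on $\pm q$ and on $\pm\re(\overline{G^0}z^{N+1}\psi)$ shows that the linear functionals dominated by $\mathcal N$ are exactly the elements of $\Sigma$. By the Hahn--Banach theorem $\Sigma\ne\emptyset$ and
\begin{equation}\label{HB}
\mathcal N(g)=\max_{\sigma\in\Sigma}\int g\,d\sigma.
\end{equation}

Let $\sigma\in\Sigma$. For $j>N$ we have $\int z^jq^0d\sigma=\int z^jG^0\overline{G^0}d\sigma=0$. Hence
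\[
q^0\,d\sigma=R_\sigma(\lambda)\,\frac{d\lambda}{2\pi},
\]
where $R_\sigma\ge0$ is a trigonometric polynomial of degree at most $N$ with $\av{R_\sigma}=\nu$. So $\sigma$ consists of the density $f_\sigma=R_\sigma/q^0$, which is positive almost everywhere, and possibly of atoms at zeros of $q^0$. Since $f_\sigma$ is integrable, it is continuous, and $q^0>0$ wherever $R_\sigma>0$.

The function $G^0$ is orthogonal in $L_2(\sigma)$ to $G-G^0$ for all $G\in\mathcal G$. This gives the identity on which our lower bounds rest:
\begin{equation}\label{key}
\rho(q)-\nu=\int\big(q-|G|^2+|G-G^0|^2\big)\,d\sigma,\qquad q\in\mathcal C_M,\quad G\in\mathcal G.
\end{equation}
If $q\ge|G|^2$ and $\delta=\rho(q)-\nu$, then \eqref{key} and the Cauchy--Schwarz inequality give
\begin{equation}\label{stab}
\int|q-q^0|\,d\sigma\le\delta+2\sqrt{\nu\delta}.
\end{equation}
As $\mathcal C_M$ has finite dimension, $q\to q^0$ in every norm when $\delta\to0$. Identity \eqref{key} also shows that $q^0$ and $G^0$ are unique.

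Next we identify $\nu$. For $f\in D_M$ we have $\Delta(f)\le\av{|G^0|^2f}=\nu$. Equality holds exactly when $G^0$ is the element of $\mathcal G$ of least norm in $L_2(f)$, that is, when $f\,d\lambda/2\pi\in\Sigma$. Since $G^0$ vanishes at the atoms of $\sigma$, the orthogonality relations hold for $f_\sigma$ alone, so $\Delta(f_\sigma)=\nu$. For $0<\varepsilon<1$, the sequence $\rho$ minus the moments of $(1-\varepsilon)f_\sigma$ is strictly positive. Hence some $f\in D_M$ satisfies $f\ge(1-\varepsilon)f_\sigma$, and $\Delta_\infty=\nu$.

If $M=0$, then $c$ is constant. On $\T$ we can write $\beta=\eta z^d\,\overline s/s$, where $|\eta|=1$, $d\le N$, and the polynomial $s$ has no zeros in the closed disk. The function $z^j\overline\beta|s|^2=\overline\eta z^{j-d}s^2$ has mean zero for $j>N$, so a multiple of $|s|^2d\lambda$ lies in $\Sigma$. We collect these facts in a lemma.

\begin{lem}\label{lf}
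We have $\Delta_\infty=\nu$. A density $f\in D_M$ satisfies $\Delta(f)=\Delta_\infty$ if and only if $f\,d\lambda/2\pi\in\Sigma$. If $M=0$ or $N=0$, then $R_\sigma>0$ everywhere for some $\sigma\in\Sigma$.
\end{lem}

For a least favorable density, $R_\sigma$ is the function $|r^{(a)}_{\mu,N}(e^{i\lambda})|^2$ of Luz and Moklyachuk (2013).

We now prepare the upper bounds. For a finite set $\Z\subset\T$ put
\[
H_\Z(z)=\sum_{\zeta\in\Z}\Big(\frac12+\sum_{j=1}^N(\overline\zeta z)^j\Big),\qquad C(\Z)=\max_{\sigma\in\Sigma}\sum_{\zeta\in\Z}R_\sigma(\lambda_\zeta).
\]
Since $2\re H_\Z$ is a sum of Dirichlet kernels, \eqref{HB} gives $C(\Z)=\mathcal N(2q^0\re H_\Z)$. Suppose that polynomials $Y_m$ satisfy
\begin{equation}\label{Y}
|wY_m|\le1\ \text{on }\T,\qquad wY_m\equiv1-\delta_mH_\Z+o(\delta_m),
\end{equation}
where $\delta_m$ is a fixed positive multiple of $m^{-1}$ or of $m^{-2}$. Given $\varepsilon>0$, choose $q^1\in\mathcal C_M$ and a polynomial $\psi$ with
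\[
2\re\big(q^0H_\Z+\overline{G^0}z^{N+1}\psi\big)\le q^1,\qquad\rho(q^1)<C(\Z)+\varepsilon.
\]
The functions $G_m=G^0+\delta_m(G^0H_\Z+z^{N+1}\psi)$ satisfy
\[
|G_m|^2\le q^0+\delta_mq^1+O(\delta_m^2)\ \text{on }\T,\qquad wY_mG_m\equiv wp+o(\delta_m).
\]
They are uniformly bounded and analytic in a disk of radius greater than one. So their Taylor sums of degree $\lfloor\sqrt m\rfloor$ approximate them on $\T$ within $o(\delta_m)$. Changing the first $N+1$ coefficients of these sums by $o(\delta_m)$, we get polynomials $Q_m$ with $Y_mQ_m\equiv p$ and
\[
|wY_mQ_m|^2\le|Q_m|^2\le q^0+\delta_mq^1+o(\delta_m).
\]
This proves the next lemma.

\begin{lem}\label{compl}
Assume \eqref{Y} and let $\varepsilon>0$. For all large $m$ there is a polynomial $Q_m$ of degree at most $\sqrt m$ such that $Y_mQ_m\equiv p$ and
\[
\sup_{f\in D_M}\av{|wY_mQ_m|^2f}\le\Delta_\infty+(C(\Z)+\varepsilon)\delta_m.
\]
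\end{lem}

\section{Minimax error for increments with step $\mu=1$}

For $\mu=1$ no zeros are prescribed in \eqref{adm}. The loss comes from the corner of the periodic extension of $v$:
\[
v'(\pi)=-v'(-\pi)=2nv(\pi)/\pi.
\]
We use quadrature and Hermite interpolation, in the way that is classical in one-sided approximation (see Bojanic and DeVore (1966)).

The midpoint rule with nodes $\lambda_l=-\pi+(2l-1)\pi/J$, $l=1,\ldots,J$, is exact for trigonometric polynomials of degree less than $J$. For $g\in C^4[-\pi,\pi]$ the Euler--Maclaurin formula gives
\begin{equation}\label{EM}
\av g-\frac1J\sum_{l=1}^Jg(\lambda_l)=\frac{\pi}{12J^2}\big(g'(\pi)-g'(-\pi)\big)+O\big(J^{-4}\|g\|_{C^4}\big).
\end{equation}
Let $s,t$ be real trigonometric polynomials with $t\le sv$ and $\deg t<J$. Then $\av t\le J^{-1}\sum_l(sv)(\lambda_l)$, and therefore
\begin{equation}\label{corner}
\av{sv-t}\ge\frac{n\,s(\pi)v(\pi)}{3J^2}-O\big(J^{-4}\|s\|_{C^4}\big).
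\end{equation}

\emph{Upper bound.} Write $v=nv(\pi)\pi^{-2}\lambda^2+v_1$. The function $v_1$ is even and $v_1'(\pm\pi)=0$, so its periodic extension has a Lipschitz second derivative. By Jackson's theorem it has a trigonometric minorant of degree at most $m$ with uniform error $O(m^{-3})$.

Let $J$ be the even one of the numbers $m$, $m+1$, and put $y=\sin^2(\lambda/2)$. The function $\lambda^2=4\arcsin^2\sqrt y$ is a power series in $y$ with nonnegative coefficients. Take its Hermite interpolation polynomial in $y$ with double nodes at the $J/2$ distinct points $\sin^2(\lambda_l/2)$. This is a trigonometric polynomial of degree less than $J$, and by the remainder formula it is a minorant of $\lambda^2$. It agrees with $\lambda^2$ at all the nodes $\lambda_l$, so by \eqref{EM} its mean error is $\pi^2/(3J^2)+O(J^{-4})$.

Combining the two minorants, we obtain $t_m\le v$ of degree at most $m$ with
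\[
m^2\av{v-t_m}\to nv(\pi)/3.
\]
Apply \eqref{corner} with $s=\sin^2(\lambda/2)$ and $t=st_m$, and subtract. This gives $m^2\av{(v-t_m)\cos^2(\lambda/2)}\to0$. Thus the measures $m^2(1-t_m/v)\,d\lambda/2\pi$ converge weakly to the mass $n/3$ at the point $z=-1$.

Moreover, $t_m\to v$ uniformly. Indeed, the Fourier sums $v_{[m]}$ of $v$ converge uniformly and $\|v-v_{[m]}\|_2=O(m^{-3/2})$, so that
\[
\|v_{[m]}-t_m\|_\infty\le(2m+1)\|v_{[m]}-t_m\|_1=O(m^{-1/2}).
\]
For large $m$ we can therefore write $t_m=|Y^*_m|^2$, where the polynomial $Y^*_m$ has no zeros in the closed disk and $Y_m^*(0)>0$. The function $wY_m^*$ is outer, so
\begin{equation}\label{outer}
w(z)Y^*_m(z)=\exp\Big\langle\frac{e^{-i\lambda}+z}{2(e^{-i\lambda}-z)}\,\ln\frac{t_m}{v}\Big\rangle.
\end{equation}
Since $\ln(t_m/v)=-(1+o(1))(1-t_m/v)$ uniformly, we conclude that
\begin{equation}\label{Ystar}
\deg Y_m^*\le m,\qquad|wY^*_m|\le1\ \text{on }\T,\qquad wY_m^*\equiv1-\frac{n}{3m^2}H_{\{-1\}}+o(m^{-2}).
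\end{equation}
Apply Lemma~\ref{compl} with the largest $m$ for which $m+\sqrt m\le L$. It gives
\[
\limsup_{L\to\infty}L^2(\Delta_{L,1}-\Delta_\infty)\le\frac n3\,C(\{-1\}).
\]

\emph{Lower bound.} Let $(q_L,P_L)$ be an optimal pair in Lemma~\ref{red}. By the upper bound and \eqref{stab}, $q_L\to q^0$. By \eqref{key}, $\Delta_{L,1}\ge\Delta_\infty$, so it suffices to consider $\sigma\in\Sigma$ with $R_\sigma(\pi)>0$. Then $q^0(\pi)>0$. By the Weierstrass theorem there is a trigonometric polynomial $\omega\ge0$ such that $\omega q^0v\le1$ everywhere and $(\omega q^0v)(\pi)\ge1-\varepsilon$. In particular $f_\sigma\ge\omega R_\sigma v$. Now \eqref{key}, and then \eqref{corner} with $s=\omega R_\sigma q_L$ and $J=L+O(1)$, give
\[
\Delta_{L,1}-\Delta_\infty\ge\big\langle\omega R_\sigma\,(q_Lv-|P_L|^2)\big\rangle\ge(1-\varepsilon-o(1))\frac{nR_\sigma(\pi)}{3L^2}.
\]
The two bounds together prove our first theorem.

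\begin{thm}\label{T1}
Let $n\ge1$, $N\ge0$, $a(N)\ne0$, $M\ge0$, and let $\rho$ be strictly positive. Then in the class $D_M$
\[
\lim_{L\to\infty}L^2(\Delta_{L,1}-\Delta_\infty)=\frac n3\,\max_{\sigma\in\Sigma}R_\sigma(\pi).
\]
The limit is positive if $M=0$ or $N=0$.
\end{thm}

\section{Minimax error for increments with step $\mu\ge2$}

Now $P$ must vanish on $\Z_\mu$. After a change of scale, the behavior of $P$ near each of these points is described by an entire function.

\begin{dfn}
Let $\mathcal E_n$ be the class of entire functions $F$ that have a zero of order at least $n$ at the origin and satisfy $|F(x+iy)|\le\max\{1,e^{-y}\}$. We put
\[
I(F)=\frac1\pi\int_\R\big(1-\re F(x)\big)\,dx,\qquad\kappa_n=\inf_{F\in\mathcal E_n}I(F).
\]
\end{dfn}

Let $F\in\mathcal E_n$, $I(F)<\infty$ and $g=1-F$. On the real line $|g|^2\le2\re g$, so $g\in L_2(\R)$. By the Paley--Wiener theorem, $g(x)=\int_0^1\gamma(t)e^{ixt}dt$ with $\gamma\in L_2$. Extend $\gamma$ by $\gamma(-t)=\overline{\gamma(t)}$, and by zero for $|t|>1$. The extension is the Fourier transform of the integrable function $2\re g$. Consequently
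\begin{equation}\label{PW}
F(x)=1-\int_0^1\gamma(t)e^{ixt}dt,\qquad\gamma\in C[0,1],\quad\gamma(0)=I(F),\quad\gamma(1)=0.
\end{equation}
In Section 6, whose calculation of $\kappa_n$ uses only \eqref{PW} from this section, we show that $0<\kappa_n<\infty$.

Fix such an $F$, a nonempty finite set $\Z\subset\T$ and $0<\varepsilon<1$. We construct in three steps a polynomial of degree about $m$ that imitates $F$ near every point of $\Z$. The first step uses periodization, as in the theory of extremal functions (see Vaaler (1985)).

\emph{Step 1: superposition.} For $\chi\in C[0,1]$ and $U\in L_1(\R)$ put
\[
[\chi]_m(z)=\frac1m\Big(\frac{\chi(0)}2+\sum_{j=1}^m\chi\Big(\frac jm\Big)z^j\Big),\qquad U^{\rm per}(e^{i\theta})=\sum_{j\in\mathbb Z}U(m(\theta+2\pi j)).
\]
The $j$th Fourier coefficient of $U^{\rm per}$ is $(2\pi m)^{-1}\int Ue^{-ijx/m}dx$, and $\|U^{\rm per}\|_1\le(2\pi m)^{-1}\int|U|$. Let $g_m=[\gamma]_m$. Then $(2\re g)^{\rm per}=2\re g_m$, and
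\[
T_m=(1-|F|^2)^{\rm per}=2\re g_m-(|g|^2)^{\rm per}
\]
is a nonnegative trigonometric polynomial of degree at most $m$.

The functions $g_m(e^{ix/m})\mathbf 1_{\{|x|\le\pi m\}}$ tend to $g$ pointwise. By Parseval's identity their norms in $L_2(\R)$ tend to the norm of $g$. Hence they converge to $g$ in $L_2(\R)$. It follows that
\[
\big\||g_m|^2-(|g|^2)^{\rm per}\big\|_1=o(1/m),\qquad\big\|g_m(\overline\zeta z)\,g_m(\overline\eta z)\big\|_1=o(1/m)\quad(\zeta,\eta\in\Z,\ \zeta\ne\eta).
\]
So the polynomials $X_m=1-\sum_{\zeta\in\Z}g_m(\overline\zeta z)$, which are uniformly bounded on $\T$, satisfy
\begin{equation}\label{X}
X_m\equiv1-\frac{I(F)}mH_\Z+o\Big(\frac1m\Big),\qquad|X_m|^2=1-\sum_{\zeta\in\Z}T_m(\overline\zeta z)+U_m,\qquad\|U_m\|_1=o\Big(\frac1m\Big).
\end{equation}
Here $U_m$ is a trigonometric polynomial of degree at most $m$.

\emph{Step 2: exact zeros.} Let $\partial_{\zeta,l}X$ be the $l$th derivative of $X(\zeta e^{ix/m})$ at $x=0$. For continuous $\chi$, the number $\partial_{\zeta,l}[\chi]_m$ tends to $\int_0^1\chi(t)(it)^ldt$ if $\zeta=1$. If $\zeta\ne1$, it tends to zero by summation by parts. Hence $\partial_{\zeta,l}X_m\to F^{(l)}(0)=0$ for $\zeta\in\Z$ and $l<n$.

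Choose $\chi_0,\ldots,\chi_{n-1}\in C_c^\infty(0,1)$ with $\int\chi_j(t)(it)^ldt=\delta_{jl}$ for $j,l<n$. The matrix of the functionals $\partial_{\zeta,l}$ on the polynomials $[\chi_j]_m(\overline\eta z)$, $\eta\in\Z$, tends to the identity. Subtracting from $X_m$ a combination of these polynomials with coefficients $o(1)$, we make all $\partial_{\zeta,l}X_m$ vanish. Two summations by parts give $|[\chi_j]_m(e^{i\theta})|\le C/(1+m^2\theta^2)$ for $|\theta|\le\pi$. So the correction is $o(1)$ uniformly and $o(1/m)$ in $L_1$, and \eqref{X} remains true.

\emph{Step 3: exact bound.} The de la Vall\'ee Poussin kernel that reproduces trigonometric polynomials of degree $m$ is bounded in modulus by $Cm/(1+m^2\theta^2)$ for $|\theta|\le\pi$. Let $r=\lceil\varepsilon m\rceil$, and let $\Phi(\theta)=\sin^2(r\theta/2)/(r\sin^2(\theta/2))$ be the Fej\'er kernel. Then
\[
\widetilde\Phi(\theta):=\Phi(\theta)+\Phi(\theta+\pi/r)\ge\frac{4r}{(r|\theta|+\pi)^2}.
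\]
Hence, for a suitable constant $C_\varepsilon$, the convolution $\tau_m=C_\varepsilon|U_m|*\widetilde\Phi$ satisfies $\tau_m\ge|U_m|$. It is a trigonometric polynomial of degree at most $\varepsilon m$, with $\|\tau_m\|_1=o(1/m)$ and $\|\tau_m\|_\infty=o(1)$.

Write $1-\tau_m=|\Psi_m|^2$ with an outer polynomial $\Psi_m$, $\Psi_m(0)>0$. The integral formula used in \eqref{outer} gives $\Psi_m\equiv1+o(1/m)$. By \eqref{X}, $|X_m\Psi_m|^2\le(1+\tau_m)(1-\tau_m)\le1$. The product $\Pi_m=X_m\Psi_m$ thus has the following properties.

\begin{lem}\label{glue}
Let $F\in\mathcal E_n$, $I(F)<\infty$, let $\Z\subset\T$ be finite and nonempty, and let $0<\varepsilon<1$. For large $m$ there are polynomials $\Pi_m$ of degree at most $(1+\varepsilon)m$, with zeros of order at least $n$ on $\Z$, such that
\[
|\Pi_m|\le1\ \text{on }\T,\qquad\Pi_m\equiv1-\frac{I(F)}mH_\Z+o\Big(\frac1m\Big).
\]
\end{lem}

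\emph{Upper bound.} Take $\Z=\Z_\mu$. By \eqref{Ystar}, the polynomials $Y_m=Y^*_{\lfloor\varepsilon m\rfloor}\Pi_m$ satisfy \eqref{Y} with $\delta_m=I(F)/m$. The product $Y_mQ_m$ of Lemma~\ref{compl} satisfies \eqref{adm} when $(1+2\varepsilon)m+\sqrt m\le L$. Taking the largest such $m$, and then letting $\varepsilon\to0$ and $I(F)\to\kappa_n$, we get
\[
\limsup_{L\to\infty}L(\Delta_{L,\mu}-\Delta_\infty)\le\kappa_nC(\Z_\mu).
\]

\emph{Lower bound.} Let $(q_L,P_L)$ be an optimal pair and $m=L+N+n(\mu-1)$. Again $q_L\to q^0$ by \eqref{stab}. Fix $\sigma\in\Sigma$, and pass to a subsequence on which $m(\Delta_{L,\mu}-\Delta_\infty)$ tends to its lower limit. For each $\zeta\in\Z_\mu$ with $R_\sigma(\lambda_\zeta)>0$ we have $G^0(\zeta)\ne0$, and we put
\[
F_{L,\zeta}(x)=\frac{w(\zeta)}{G^0(\zeta)}\,P_L(\zeta e^{ix/m}).
\]
Since $|P_L|^2\le q_Lv$ on $\T$, we have $|F_{L,\zeta}(x+iy)|\le C\max\{1,e^{-y}\}$. On a further subsequence $F_{L,\zeta}\to F_\zeta$ locally uniformly, and $|F_\zeta|\le1$ on $\R$. The zero of order $n$ persists in the limit, so $F_\zeta\in\mathcal E_n$ by the Phragm\'en--Lindel\"of theorem.

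The integrand in \eqref{key}, with $q=q_L$ and $G=wP_L$, is nonnegative. At the point $\zeta e^{ix/m}$ it tends, locally uniformly in $x\in\R$, to
\[
q^0(\lambda_\zeta)\big(1-|F_\zeta(x)|^2+|F_\zeta(x)-1|^2\big)=2q^0(\lambda_\zeta)\big(1-\re F_\zeta(x)\big).
\]
Keep in \eqref{key} only the disjoint arcs $|x|\le T$, on which $d\sigma=f_\sigma\,dx/(2\pi m)$. Letting $L\to\infty$ and then $T\to\infty$, we find
\[
\liminf_{L\to\infty}L(\Delta_{L,\mu}-\Delta_\infty)\ge\sum_\zeta R_\sigma(\lambda_\zeta)I(F_\zeta)\ge\kappa_n\sum_{\zeta\in\Z_\mu}R_\sigma(\lambda_\zeta).
\]
This establishes our second theorem.

\begin{thm}\label{T2}
Under the assumptions of Theorem~\ref{T1}, for every $\mu\ge2$
\[
\lim_{L\to\infty}L(\Delta_{L,\mu}-\Delta_\infty)=\kappa_n\max_{\sigma\in\Sigma}\sum_{j=1}^{\mu-1}R_\sigma\Big(\frac{2\pi j}\mu\Big).
\]
The limit is positive if $M=0$ or $N=0$.
\end{thm}

The same arguments apply to Hal\'asz's problem. Let $e_m(\Z,n)$ be the least value of $\max_\T|P|$ over polynomials of degree at most $m$ with $P(0)=1$ and zeros of order at least $n$ on $\Z$. The polynomials $\Pi_m/\Pi_m(0)$ give $\limsup m(e_m-1)\le|\Z|\kappa_n/2$. For an extremal $P$ we have $1-1/e_m=\av{1-\re P/e_m}$, with a nonnegative integrand. The limit functions of $P(\zeta e^{ix/m})/e_m$ lie in $\mathcal E_n$, so each $\zeta\in\Z$ contributes at least $(\kappa_n-o(1))/(2m)$ to this mean. Hence we have a corollary.

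\begin{cor}\label{halasz}
For every fixed finite set $\Z\subset\T$ and every integer $n\ge1$,
\[
e_m(\Z,n)=1+\frac{|\Z|\,\kappa_n}{2m}+o\Big(\frac1m\Big),\qquad m\to\infty.
\]
\end{cor}

\begin{rem}\label{nonlin}
The lower bounds remain true if the sum in \eqref{est} is replaced by any measurable function of the same $L$ increments, and the supremum is taken over all sequences with density in $D_M$. Indeed, fix $f_1\in D_M$. For densities in $(1-\varepsilon)D_M+\varepsilon f_1$ the optimal vectors $h$ lie in one ball. The minimax theorem of Fan (1953), applied on this ball, gives $\sup_{D_M}\min_h\Delta(h;f)\ge(1-\varepsilon)\Delta_{L,\mu}$. For a circular Gaussian sequence the best estimate is linear. If the $a(k)$ are real, then even densities suffice by concavity, and so do real Gaussian sequences.
\end{rem}

\section{Calculation of the constants $\kappa_n$}

We pass from $F$ to a real function with a zero of order $n+1$. This is a version for entire functions of the reduction of Lachance, Saff and Varga (1979). We use two classical inequalities (see Boas (1954), Sections 6.2 and 11.4). If $U$ is entire of exponential type at most $1$, real on $\R$, and $|U|\le1$ on $\R$, then
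\begin{equation}\label{DS}
U(x)^2+U'(x)^2\le1,\qquad|U(x+iy)|\le\cosh y\qquad(x,y\in\R).
\end{equation}

Put $\phi(x)=x-(n+1)\pi/2$.

\begin{dfn}
An entire function $V$ is a comparison function with index $\kappa\in\R$ if it is real on $\R$, satisfies $V(-x)=(-1)^{n+1}V(x)$, has a zero of order at least $n+1$ at the origin, and
\begin{equation}\label{index}
V(x)=\cos\Big(\phi(x)+\frac\kappa{2x}\Big)+O\big(e^{|\im x|}|x|^{-2}\big),\qquad x\in\mathbb C,\ |x|\to\infty.
\end{equation}
It is called alternating if there are points $0<x_0<x_1<\cdots$ such that $(-1)^jV(x_j)\ge1$ for all $j$, and $\phi(x_j)<(j+1)\pi$ for large $j$.
\end{dfn}

Suppose first that $|V|\le1$ on $\R$. Define $F(2x)=e^{i\phi(x)}(V(x)+iV'(x))$. By \eqref{DS} and the Phragm\'en--Lindel\"of theorem, $F\in\mathcal E_n$. Cauchy's estimates allow us to differentiate \eqref{index}, which gives $F(iy)=1-\kappa/y+O(y^{-2})$ as $y\to+\infty$. By the Poisson formula and monotone convergence,
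\[
I(F)=\lim_{y\to\infty}\frac1\pi\int_\R\frac{y^2(1-\re F(x))}{x^2+y^2}\,dx=\lim_{y\to\infty}y\big(1-\re F(iy)\big)=\kappa.
\]

Suppose instead that $V$ is alternating, and take any $F\in\mathcal E_n$ with $I(F)<\infty$. Averaging $F(x)$ with $\overline{F(-\overline x)}$ changes neither the class nor $I(F)$, so we may assume $F(-x)=\overline{F(x)}$ on $\R$. The function
\[
U(x)=\tfrac12\big(e^{-i\phi(x)}F(2x)+e^{i\phi(x)}F(-2x)\big)
\]
satisfies the hypotheses of \eqref{DS} and has the same parity as $V$. Its zero at the origin has order at least $n$, and hence by parity at least $n+1$.

We count the zeros of $V-cU$ for $-1<c<1$, following the method of Duffin and Schaeffer (1938). Define $s_j$ by $\phi(s_j)=j\pi$, and consider the square $|\re x|,|\im x|\le s_j$ for large $j$. On its boundary
\[
|V-cU-\cos\phi|\le(|c|+o(1))\cosh\im x,\qquad|\cos\phi|\ge(1-o(1))\cosh\im x.
\]
By Rouch\'e's theorem, $V-cU$ has exactly $2j+n+1$ zeros in the square. Its signs alternate at the points $x_0<\cdots<x_{j-1}<s_j$. This gives $j$ positive zeros and, by parity, $j$ negative ones, and there are $n+1$ more at the origin. So all zeros of $V-cU$ are real.

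Both $U(iy)$ and $V(iy)$ lie in $i^{n+1}\R$. It follows that $|U(iy)|\le|V(iy)|$ for $y>0$, since otherwise $c=V(iy)/U(iy)$ would produce a nonreal zero. On the other hand, \eqref{PW} and \eqref{index} give
\[
2e^{-y}|U(iy)|=1-\frac{I(F)}{2y}+o\Big(\frac1y\Big),\qquad2e^{-y}|V(iy)|=1-\frac{\kappa}{2y}+o\Big(\frac1y\Big).
\]
Hence $I(F)\ge\kappa$, and we arrive at a comparison principle.

\begin{lem}\label{comp}
Let $V$ be a comparison function with index $\kappa$. If $|V|\le1$ on $\R$, then $\kappa_n\le\kappa$. If $V$ is alternating, then $\kappa_n\ge\kappa$.
\end{lem}

\emph{General $n$.} Let $u_l(x)=\sqrt{\pi x/2}\,J_{l+1/2}(x)$, $l\ge1$, where $J_{l+1/2}$ is the Bessel function. We use the following facts (see Watson (1944)). The function $u_l$ is entire, has the parity of $l+1$ and a zero of order $l+1$ at the origin. Its $j$th positive zero is $(j+l/2)\pi+o(1)$, and in the complex plane
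\[
u_l(x)=\sin\Big(x-\frac{l\pi}2+\frac{l(l+1)}{2x}\Big)+O\big(e^{|\im x|}|x|^{-2}\big).
\]
So $u_n$ and $u_{n+1}'$ are comparison functions with indices $n(n+1)$ and $(n+1)(n+2)$.

For $x>0$ the function $u=u_l$ solves $u''+su=0$, where $s=1-l(l+1)/x^2$ is increasing. While $s\le0$, both $u$ and $u'$ are positive and increasing. Where $s>0$ we use Sonin's identities
\[
(u^2+u'^2/s)'=-s'u'^2/s^2\le0,\qquad(su^2+u'^2)'=s'u^2\ge0.
\]
Both differentiated expressions tend to $1$ at infinity. The first identity shows that $|u|\ge1$ at every positive critical point. Taking a critical point between each two consecutive nonnegative zeros, we see that $u_n$ is alternating. The second shows that $|u'|\le1$ on $\R$. Therefore $n(n+1)\le\kappa_n\le(n+1)(n+2)$.

\emph{The case $n=1$.} The function $V(x)=-\cos\sqrt{x^2+\pi^2/4}$ is a comparison function with index $\pi^2/4$. It is bounded by $1$ on $\R$, and it is alternating with $x_j=\pi\sqrt{(j+1)^2-1/4}$. So $\kappa_1=\pi^2/4$, in agreement with Lachance, Saff and Varga (1979).

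\emph{The case $n=2$.} Let $K,E$ be the complete elliptic integrals with modulus $k$, and let $K',E'$ be the complementary ones. The difference
\[
2E-K=\int_0^{\pi/2}\frac{1-2k^2\sin^2\psi}{\sqrt{1-k^2\sin^2\psi}}\,d\psi
\]
decreases in $k$, is positive for $k^2\le1/2$, and tends to $-\infty$ as $k\to1$. Let $k=\sin\alpha$, $\pi/4<\alpha<\pi/2$, be its zero. Legendre's relation $EK'+E'K-KK'=\pi/2$ becomes $K(2E'-K')=\pi$. Put
\[
\kappa=2(2k^2-1)K^2>0,\qquad W(t)=t^4+\kappa t^2+K^4,\qquad\Theta(x)=\int_0^x\frac{t^2\,dt}{\sqrt{W(t)}}.
\]
We show that $V=\sin\Theta$ is entire.

The zeros of $W$ are $\pm b$ and $\pm\overline b$, where $b=Ke^{i\alpha}$. For $t=Ke^{i\theta}$ we have $W=4K^4e^{2i\theta}(k^2-\sin^2\theta)$. With the substitution $\sin\theta=k\sin\psi$, the integral of $t^2/\sqrt W$ over the arc $|\theta|\le\alpha$ equals
\[
\pm iK\int_0^\alpha\frac{\cos2\theta\,d\theta}{\sqrt{k^2-\sin^2\theta}}=\pm iK(2E-K)=0.
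\]
Let $\Gamma$ be the arc $\alpha\le\theta\le\pi-\alpha$. The change $t\to it$ replaces $\alpha$ by $\pi/2-\alpha$, so the integral over $\Gamma$ equals $\pm K(2E'-K')=\pm\pi$.

Outside $\Gamma\cup(-\Gamma)$ the branch $\sqrt W\sim t^2$ is single-valued and even, and it is positive on $\R$. The periods of $\Theta$ there are multiples of $2\pi$, so $V$ is single-valued and odd. For the odd branch of $\Theta$ in the disk $|t|<K$, the two arc integrals give $\Theta(b)=\Theta(\overline b)$ and $\Theta(b)+\Theta(\overline b)=\pm\pi$. Thus $\Theta(b)=\pm\pi/2$. The root $\sqrt W$ changes sign across $\Gamma$, so the values of $\Theta$ on the two sides of $\Gamma$ add up to $2\Theta(b)$, which is $\pi$ modulo $2\pi$. Their sines coincide. Hence $V$ extends continuously to $\Gamma$, and by oddness to $-\Gamma$. By Morera's theorem it is entire.

The function $V$ has a triple zero at the origin, and $|V|\le1$ on $\R$. Closing the contour in the upper half-plane gives $\int_\R(t^2/\sqrt W-1)\,dt=\pm2\pi$. The sign is minus, because $W>t^4$ on $\R$. Therefore, for the branch continued from the positive axis,
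\[
\Theta(x)=x-\pi+\frac\kappa{2x}+O(|x|^{-3}),\qquad|x|\to\infty.
\]
So $V$ is a comparison function for $n=2$ with index $\kappa$. The positive points with $\Theta(x_j)=(j+1/2)\pi$ satisfy $\phi(x_j)=j\pi+o(1)$, so $V$ is alternating. Both parts of Lemma~\ref{comp} apply, and the following theorem is proved.

\begin{thm}\label{T3}
For all $n\ge1$ we have $n(n+1)\le\kappa_n\le(n+1)(n+2)$. Moreover,
\[
\kappa_1=\frac{\pi^2}4,\qquad\kappa_2=2(2k^2-1)K(k)^2=7.027\ldots,
\]
where $k^2=0.8261\ldots$ is determined by $K(k)=2E(k)$.
\end{thm}

\begin{rem}\label{known}
The loss is smaller if the density is known to be a given least favorable density $f_\sigma\in D_M$. By orthogonality, the excess error of a polynomial \eqref{adm} is then $\av{|wP-G^0|^2f_\sigma}$. The Taylor coefficients of $P^0=G^0/w$ are $O(j^{-2})$. So for $\mu=1$ its Taylor sum of degree $L$ has excess $O(L^{-3})$.

For $\mu\ge2$, subtract $\sum_{\zeta\in\Z_\mu}P^0(\zeta)[\chi_0]_L(\overline\zeta z)$ from this Taylor sum and correct the zeros as in Step~2. The excess is $L^{-1}\int_0^1|\chi_0|^2dt\,\sum_\zeta R_\sigma(\lambda_\zeta)+o(L^{-1})$. By expansion in Legendre polynomials, the infimum of $\int|\chi_0|^2$ is $\sum_{l<n}(2l+1)=n^2$, which is less than $\kappa_n$. Thus, whenever the limits in Theorems~\ref{T1} and~\ref{T2} are positive, no single density yields these lower bounds.
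\end{rem}

\begin{exm}
Let $A_0\xi=\xi(0)$. Then $R_\sigma=\Delta_\infty$ identically. In every class $D_M$, whatever the strictly positive moments are,
\[
\frac{\Delta_{L,1}}{\Delta_\infty}-1\sim\frac n{3L^2},\qquad\frac{\Delta_{L,\mu}}{\Delta_\infty}-1\sim\frac{(\mu-1)\kappa_n}L\quad(\mu\ge2).
\]
In the class $D_0$ we have $\Delta_\infty=P_0w(0)^2=P_0(e/\pi)^{2n}$. For monthly data and $n=1$, the relative loss is asymptotically $1/(3L^2)$ with monthly differences, and $11\pi^2/(4L)\approx27.1/L$ with year-on-year differences.
\end{exm}

\begin{exm}
Take $n=1$, the class $D_0$ and $A_1\xi=a\xi(0)+b\xi(1)$ with real $a,b$, as in Example 5.1 of Luz and Moklyachuk (2013). Then $wp\equiv y+xz$, where $y=bw(0)$ and $x=(a+b)w(0)+bw'(0)$. Let $xy\ne0$, and define $s\in(-1,1)$ by $s/(1-s^2)=y/x$. The Carath\'eodory--Fej\'er function and the minimax error are
\[
G^0(z)=\frac x{1-s^2}\cdot\frac{z+s}{1+sz},\qquad\Delta_\infty=\frac{P_0}4\Big(|x|+\sqrt{x^2+4y^2}\Big)^2.
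\]
The orthogonality relations force the polynomial $zR_\sigma$ to vanish at $z=-s$. Hence $R_\sigma=\Delta_\infty(1+\theta\cos\lambda)$ with $\theta=2s/(1+s^2)$, and
\[
\frac{\Delta_{L,1}}{\Delta_\infty}-1\sim\frac{1-\theta}{3L^2},\qquad\frac{\Delta_{L,\mu}}{\Delta_\infty}-1\sim\frac{\pi^2(\mu-1-\theta)}{4L}\quad(\mu\ge2).
\]
\end{exm}

\section{Conclusions}

Formulas \eqref{main1} and \eqref{main2} show how closely the minimax error in the classes $D_0$ and $D_M$ can be approached with $L$ increments. The lower bounds hold for nonlinear functions of these increments too, and linear estimates attain them asymptotically. In the class $D_0$ the loss has exact order $L^{-2}$ for step one and exact order $L^{-1}$ for every larger step. So the step should be taken equal to one when the sequence itself is observed.

We have not treated infinite functionals, band classes or $L_1$-neighborhoods of a density. For $M,N\ge1$ the formulas hold, but we do not claim that their leading coefficients are always nonzero. For $n\ge3$ the constant $\kappa_n$ is given by an extremal problem and by two-sided bounds, and we have no closed form for it.

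\end{document}
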